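# On ideal minimizers of matrix-valued problems: series-parallel realization of algebraic operator means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ideal minimizers seldom exist in the Löwner order. They do exist, under a simple admissibility condition, for the linear matrix inequalities attached to finite systems of equations built from sums, positive multiples and parallel sums. We determine all the functions which such systems, with two data matrices, can produce. A function $\varphi:(0,\infty)\to(0,\infty)$ is realized by an admissible system if and only if it is operator monotone and algebraic. Hence every algebraic Kubo-Ando mean is a component of the ideal minimizer of a problem with finitely many $2\times2$ block constraints, the same for all matrix sizes, which satisfies Slater's condition and has operator-valued Lagrange multipliers. The result is a counterpart, for algebraic functions, of the classical synthesis theorems for rational impedances.

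**Key words:** Vector optimization, ideal minimizers, Löwner order, operator means, parallel sum, network synthesis, branched continued fractions.

## 1. Introduction

Consider the problem of minimizing $f(x)$ subject to $g_i(x)\preceq0$, where $f$ and the $g_i$'s take values in spaces ordered by cones. A feasible $\bar x$ is an *ideal minimizer* if $f(\bar x)\preceq f(x)$ for every feasible $x$. Graña Drummond and Iusem [7], and the same authors with Svaiter [8], studied the optimality conditions

$$df(\bar x)+\sum_i Z^i dg_i(\bar x)=0,\qquad g_i(\bar x)\preceq0,\qquad Z^i\succeq0,\qquad Z^i(g_i(\bar x))=0, \tag{1}$$

whose multipliers $Z^i$ are order preserving linear maps. It is observed in [8] that ideal minimizers are rarer than weak Pareto ones, and that (1) can fail under Slater's condition. This raises the question of what can be obtained from problems which do have ideal minimizers and multipliers. We answer it for positive matrix functions of one positive definite matrix, and for means of two.

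Let $L:L'=(L^{-1}+L'^{-1})^{-1}$ denote the parallel sum. Given positive definite $A$ and $B$, we consider systems

$$X_i=\ell_i(A,B,X):\ell_i'(A,B,X)\qquad(1\le i\le d), \tag{2}$$

where $\ell_i$ and $\ell_i'$ are nonzero linear combinations of $A,B,X_1,\dots,X_d$ with nonnegative scalar coefficients. To (2) we attach the following problem, called (P), whose objective is ordered componentwise:

$$\min f(X)=-(X_1,\dots,X_d) \tag{3}$$

$$\text{s.t.}\quad g_i(X)=\begin{pmatrix}X_i-\ell_i(A,B,X)&X_i\\X_i&X_i-\ell_i'(A,B,X)\end{pmatrix}\preceq0\qquad(1\le i\le d). \tag{4}$$

If the system is admissible in the sense of Definition 1, then (P) has an ideal minimizer $\bar X$, conditions (1) hold, and

$$\bar X_1=A^{1/2}\varphi(A^{-1/2}BA^{-1/2})A^{1/2}$$

for an algebraic operator monotone function $\varphi:(0,\infty)\to(0,\infty)$. Our main result, Theorem 3, is the converse: *every* algebraic operator monotone $\varphi:(0,\infty)\to(0,\infty)$ arises in this way. No restriction is placed on its degree, its Galois group or its singularities.

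In the language of Kubo and Ando [10], the algebraic operator means are exactly those defined by admissible finite systems of arithmetic and harmonic means. Also, substituting (2) into itself produces a branched continued fraction with positive coefficients and finitely many distinct tails. So, for positive operator monotone functions, this kind of periodicity characterizes algebraicity, much as ordinary periodicity characterizes quadratic irrationals.

The closest earlier work is the following. Bott and Duffin [4] proved that every rational positive real function is the impedance of a finite series-parallel network. Anderson, Morley and Trapp [2] obtained the geometric mean as a fixed point of a ladder network. Semidefinite descriptions of rational powers, valid for all matrix sizes, appear in [16], [9] and [5]. Fawzi, Saunderson and Parrilo [6] ask which operator concave functions admit such a description; for positive functions on $(0,\infty)$ the answer is a by-product of our results. Algebraicity of the functions defined by recursions like (2) is well known, e.g. for trees with finitely many cone types [11]. So is the link between Riccati equations and greatest solutions of linear inequalities [18], [12]. We know of no earlier converse covering general algebraic functions.

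Our proof uses the theorem of Bott and Duffin and two devices from its proof: a product formula, and the transformation of Richards [14]. The main new step is to turn the series-parallel operations into a normed algebra in which Newton's method can be carried out.

Section 2 collects known facts. In section 3 we study (P) and the class of realizable functions. Section 4 constructs the algebra and shows that it contains all bounded algebraic functions. In section 5 we treat boundary singularities and prove the main theorem. Section 6 gives examples, and section 7 some open problems.

We write $S^n$ for the real symmetric $n\times n$ matrices and $S^n_{++}$ for the positive definite ones. The open unit disc is $\mathbb D$, and $\|\cdot\|_\infty$ is the supremum norm. The notation $a\asymp b$ means that $a/b$ stays between two positive constants. A function $\varphi$ is *algebraic* if $p(z,\varphi(z))\equiv0$ for some nonzero polynomial $p$.

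## 2. Preliminary results

The first proposition is standard; see [1].

**Proposition 1.** *Take $L,L'\in S^n_{++}$, $C=(L+L')^{-1}L'$ and $C'=I-C$. Then*

$$v^t(L:L')v=\min\{v_1^tLv_1+v_2^tL'v_2:\ v_1+v_2=v\},$$

*and the minimum is attained at $v_1=Cv$, $v_2=C'v$.*

Thus the parallel sum is monotone, positively homogeneous, and commutes with congruences. When $\ell_i,\ell_i'\succ0$, the constraint $g_i(X)\preceq0$ means $X_i\preceq\ell_i:\ell_i'$, and the same holds with strict inequalities.

A function $\varphi$ is *operator monotone* if $0\prec B\preceq B'$ implies $\varphi(B)\preceq\varphi(B')$ for all matrix sizes. We use four variables, related by

$$z=s^2=\frac{x-1}{x+1},\qquad s=\frac{1-u}{1+u},\qquad x=\frac{u+u^{-1}}2. \tag{5}$$

They identify conformally $\mathbb C\setminus(-\infty,0]$, the half-plane $\operatorname{Re}s>0$, the complement of $[-1,1]$ in the Riemann sphere, and $\mathbb D$. A function on this domain is written in whichever variable is convenient, and is called *real* if it is real for $z>0$. To $\varphi$ we attach functions $m$ and $P$ through

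$$\varphi=(x-1)\,m=sP. \tag{6}$$

**Proposition 2.** *i) A function $\varphi:(0,\infty)\to(0,\infty)$ is operator monotone if and only if $m(x)=\int(x-t)^{-1}d\mu(t)$ for a nonzero finite positive measure $\mu$ on $[-1,1]$. This holds if and only if $P$ is holomorphic with positive real part for $\operatorname{Re}s>0$.*

*ii) Every real rational function with positive real part for $\operatorname{Re}s>0$ is obtained from $1$ and $s$ by finitely many sums, positive multiples and reciprocals.*

Item (i) combines the theorems of Löwner and Herglotz (see [3], [10]). Item (ii) is the theorem of Bott and Duffin [4].

We call $m$ as in (i) a *Markov function*. A real point $t$ is *regular* for $m$ if $m(t+i0)$ is finite and not real. The *order* of a function on one side of a point is the leading exponent of its Puiseux expansion there.

**Proposition 3.** *Let $m$ be an algebraic Markov function.*

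*i) The measure $\mu$ consists of finitely many atoms and a density $\rho(t)=-\operatorname{Im}m(t+i0)/\pi$. On each side of each point, $\rho$ is either zero, or positive with a Puiseux expansion of order greater than $-1$. The support $E$ of $\rho$ is a finite union of disjoint closed intervals, and all but finitely many of its points are regular.*

*ii) The constant term of the expansion of $\rho$ at $t$ is the same on both sides. At an endpoint of $E$ the expansion has no integer exponents. Each noninteger exponent in the expansion of $m$ occurs in that of $\rho$ on at least one side.*

*iii) If there is no atom at $t$ and $m$ is unbounded near $t$, then $|m|\asymp|x-t|^{-\alpha}$ with $0<\alpha<1$, and $-\alpha$ is the smallest order of $\rho$ at $t$. Hence $t$ is regular if and only if it carries no atom and $\rho$ has a finite positive limit at $t$.*

*Proof.* Item (i) follows from Puiseux's theorem and Stieltjes inversion. A term $c(x-t)^\lambda$ of $m$ contributes to $\rho$ the coefficient $-\operatorname{Im}(c)/\pi$ on the right and $-\operatorname{Im}(ce^{i\pi\lambda})/\pi$ on the left. These agree if $\lambda=0$ and vanish together if $\lambda$ is an integer. For other $\lambda$ they both vanish only if $c=0$. This gives (ii) and (iii). □

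## 3. Ideal minimizers of series-parallel problems

**Definition 1.** *System (2) is admissible if:*

*a) it has a positive solution when $n=1$ and $A=B=1$;*

*b) for each $i$ there is a chain $i=i_0,\dots,i_q$ such that $X_{i_{p+1}}$ occurs in the right hand side of equation $i_p$ for $p<q$, and $A$ or $B$ occurs in equation $i_q$.*

The next result follows from the usual comparison argument for Riccati equations.

**Theorem 1.** *Let (2) be admissible, and take $A,B\in S^n_{++}$.*

*i) System (2) has a unique solution $\bar X\in(S^n_{++})^d$, which is the ideal minimizer of (P).*

*ii) Problem (P) satisfies Slater's condition, and (1) holds at $\bar X$.*

*iii) The fixed point iteration for (2) converges to $\bar X$ from every $X^0\in(S^n_{++})^d$.*

*iv) $\bar X_i=A^{1/2}\varphi_i(A^{-1/2}BA^{-1/2})A^{1/2}$, where $\varphi_i$ is positive, algebraic, operator monotone and independent of $n$, $A$ and $B$.*

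*Proof.* Let $G(X)$ be the right hand side of (2), and let $\xi$ be the solution in (a). Take $c>0$ with $cI\preceq A,B\preceq c^{-1}I$ and $c\xi_iI\preceq X_i^0\preceq c^{-1}\xi_iI$. The iterates of $G$ starting from $c\xi I$ increase, those starting from $c^{-1}\xi I$ decrease, and those starting from $X^0$ lie between them. The two monotone sequences converge to positive definite solutions. So (iii) will follow from uniqueness.

Let $\bar X$ be any positive definite solution. Let $C_i,C_i'$ be given by Proposition 1 for the values of $\ell_i,\ell_i'$ at $\bar X$, and put

$$\Gamma_i(S)=\begin{pmatrix}C_i\\C_i'\end{pmatrix}^tS\begin{pmatrix}C_i\\C_i'\end{pmatrix}.$$

Then

$$\Gamma_i(g_i(X))=X_i-C_i^t\ell_iC_i-C_i'^t\ell_i'C_i'=X_i-\mathcal L(X)_i-Q_i,$$

where the order preserving linear map $\mathcal L$ collects the terms in $X$, and $Q\succeq0$ collects those in $A$ and $B$. This expression vanishes at $\bar X$, so

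$$\bar X=\sum_{j<d}\mathcal L^jQ+\mathcal L^d\bar X.$$

Since the $C_i,C_i'$ are invertible, (b) shows that all components of the sum are positive definite. Thus $\mathcal L^d\bar X\preceq\theta\bar X$ for some $\theta<1$, and $(I-\mathcal L)^{-1}=\sum_j\mathcal L^j$ exists and preserves order.

Define $Z^i(S)$ by applying $(I-\mathcal L)^{-1}$ to the tuple with $\Gamma_i(S)$ in position $i$ and zeros elsewhere. Then $Z^i\succeq0$, $Z^i(g_i(\bar X))=0$, and

$$\sum_iZ^i(g_i(X))=X-\bar X\qquad\text{for all }X.$$

This gives (1), and shows that $X\preceq\bar X$ for every feasible $X$. Every positive definite solution is feasible, so uniqueness follows.

For Slater's condition, note that $\mathcal L=dG(\bar X)$. The point $\hat X=\bar X-\varepsilon(I-\mathcal L)^{-1}(I,\dots,I)$ therefore satisfies $G(\hat X)_i-\hat X_i=\varepsilon I+O(\varepsilon^2)\succ0$ for small $\varepsilon>0$.

Finally, let $(\varphi_i(z))$ be the solution for $n=1$, $A=1$, $B=z$. The formula in (iv) follows by simultaneous diagonalization and uniqueness. The feasible set grows with $B$, so $\varphi_i$ is operator monotone. Its graph is semialgebraic, so it is algebraic. □

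We call $\varphi$ *realizable* if $\varphi=\varphi_1$ for some admissible system. Let $\mathcal R$ be the set of realizable functions, and $\mathcal M$ the set of Markov functions corresponding to them through (6). Sums, positive multiples and parallel sums will be called *elementary operations*.

**Proposition 4.** *i) $\mathcal R$ contains $1$ and $z$, and is closed under elementary operations.*

*ii) If $\varphi,\alpha,\beta\in\mathcal R$, then $\alpha\,\varphi(\beta/\alpha)\in\mathcal R$. In particular $z\varphi(1/z)\in\mathcal R$.*

*iii) If $\varphi\in\mathcal R$, then its dual $z/\varphi$ belongs to $\mathcal R$.*

*iv) If $\alpha,\beta\in\mathcal R$ and $\theta\in[0,1]$ is rational, then $\alpha^{1-\theta}\beta^\theta\in\mathcal R$.*

*v) Let $\psi_1,\psi_2$ be positive functions, and let $\mathcal N$ be the set generated from $\mathcal R\cup\{\psi_1,\psi_2\}$ by elementary operations. If $\psi_1,\psi_2\in\mathcal R+\mathcal N$, then $\psi_1,\psi_2\in\mathcal R$.*

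*Proof.* A finite system whose right hand sides are formed by elementary operations can be put in the form (2), by naming subexpressions and using $\ell=(2\ell):(2\ell)$. This preserves (b). If given positive functions solve the system, then (a) holds, and by uniqueness these functions are the $\varphi_i$'s.

Items (i), (ii) and (v) now follow by joining the relevant systems. In (v), the summands from $\mathcal R$ guarantee (b).

Passing to duals interchanges $1$ with $z$ and sums with parallel sums, and keeps the dependencies among the unknowns. This gives (iii).

For (iv), the functions $X_j=z^{j/k}$ solve

$$X_j=(X_{j-1}+X_j):(X_j+X_{j+1})\quad(0<j<k),\qquad X_0=1,\quad X_k=z, \tag{7}$$

and we apply (ii). □

The operations in (i), (ii) and (iv) are homogeneous, so they apply equally to $\mathcal M$. We record three consequences.

First, $\mathcal M$ contains every rational Markov function, because $1/(x-t)$ corresponds to $2z/((1-t)+(1+t)z)$.

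Second, suppose that $\mu$ is supported in $[a,b]\subset[-1,1]$ and that its affine image on $[-1,1]$ has Markov function in $\mathcal M$. Then $m\in\mathcal M$, by (ii) applied with $1/(x-b)$ and $1/(x-a)$. We refer to this as *rescaling*.

Third, the binomial formula, (iv) and (iii) give

$$\frac{z}{(K+z^{1/k})^j}\in\mathcal R\qquad(K>0,\ 1\le j<k). \tag{8}$$

## 4. An algebra of realizable perturbations

Elementary operations involve neither products nor differences. We recover both after a change of variables.

Call a set $\mathcal Q$ of positive functions on $(0,\infty)$ *stable* if it contains $1$ and is closed under sums, positive multiples and reciprocals. Put

$$\mathcal S(\mathcal Q)=\left\{\frac{1-P}{1+P}:\ P\in\mathcal Q\right\}.$$

**Lemma 1.** *Let $\mathcal Q$ be stable, and let $F=\sum_jc_jF_j$ be a finite sum with $c_j\in\mathbb R$ and $F_j\in\mathcal S(\mathcal Q)$.*

*i) $\mathcal S(\mathcal Q)$ is closed under products and changes of sign.*

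*ii) If $\sum|c_j|<1$, then $1+F\in\varepsilon+\mathcal Q$ for some $\varepsilon>0$.*

*iii) If $\sum|c_j|<1/4$, then $(1+F)/(1-F)$ and its reciprocal belong to $\varepsilon+\mathcal Q$ for some $\varepsilon>0$.*

*Proof.* i) Write $F_j=(1-P_j)/(1+P_j)$. Then $-F_1$ corresponds to $1/P_1$, and $-F_1F_2$ corresponds to

$$\frac{1+P_1P_2}{P_1+P_2}=\frac1{P_1+P_2}+(P_1:P_2).$$

ii) We may assume $c_j\ge0$. Then $1+F=1-\sum c_j+\sum 2c_j/(1+P_j)$.

iii) By (ii), $1-2F\in\mathcal Q$, which means that $H=F/(1-F)$ lies in $\mathcal S(\mathcal Q)$. We have

$$\frac{1+F}{1-F}=1+2F+2FH,$$

so (i) and (ii) apply. For the reciprocal, replace $F$ by $-F$. □

For $\chi\in\mathcal R$ define

$$\mathcal P_\chi=\{P>0:\ \chi P\in\mathcal R,\ \chi/P\in\mathcal R\}.$$

We use the same notation for $\chi\in\mathcal M$, through (6). The set $\mathcal P_\chi$ is stable, since $\chi/(P_1+P_2)=(\chi/P_1):(\chi/P_2)$. Let $\mathcal A_\chi$ be the real linear span of $\mathcal S_\chi=\mathcal S(\mathcal P_\chi)$, with

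$$\|F\|_\chi=\inf\Big\{\sum|c_j|:\ F=\sum c_jF_j,\ F_j\in\mathcal S_\chi\Big\},$$

the sums being finite. By Lemma 1, $\mathcal A_\chi$ is a normed algebra, and

$$\|F\|_\chi<1\quad\Longrightarrow\quad1+F\in\mathcal P_\chi. \tag{9}$$

The algebra is not complete, but the following lemma allows us to solve equations in it.

**Lemma 2.** *Let $Y:(0,\infty)\to(-1,1)$ satisfy $Y=\sum_{i=0}^Ne_iY^i$, where $e_i\in\mathcal A_\chi$ and $\sum\|e_i\|_\chi<1/4$. Then $Y\in\mathcal S_\chi$.*

*Proof.* Put $P=(1-Y)/(1+Y)$, and let $\mathcal N$ be generated from $\mathcal R\cup\{\chi P,\chi/P\}$ by elementary operations. The set $\mathcal Q=\{Q:\chi Q,\chi/Q\in\mathcal N\}$ is stable and contains both $\mathcal P_\chi$ and $P$.

By Lemma 1(i), the equation expresses $Y$ as a combination of elements of $\mathcal S(\mathcal Q)$ with total weight less than $1/4$. By Lemma 1(iii), $\chi P$ and $\chi/P$ lie in $\varepsilon\chi+\mathcal N$. Proposition 4(v) gives the result. □

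When $\chi=\sqrt z$ we omit the subscript. By duality, $\mathcal P=\{P:sP\in\mathcal R\}$. This set contains $s$ and is closed under geometric means with rational weights. By Theorem 1(iv) and Proposition 2(i), the elements of $\mathcal A$ are holomorphic in $\mathbb D$ and satisfy $\|F\|_\infty\le\|F\|$.

If $P(s)\in\mathcal P$ and $\sigma\in\mathcal P_\chi$, then $P(\sigma)\in\mathcal P_\chi$, by Proposition 4(ii) with $\alpha=\chi/\sigma$ and $\beta=\chi\sigma$. Consequently, writing $F$ as a function of $s$,

$$\|F(\sigma)\|_\chi\le\|F\|\qquad(F\in\mathcal A,\ \sigma\in\mathcal P_\chi). \tag{10}$$

**Theorem 2.** *Every real algebraic function $Y$ which is holomorphic and bounded in $\mathbb D$ belongs to $\mathcal A$, and $\|Y\|=\|Y\|_\infty$.*

*Proof.* By Proposition 2(ii), the statement holds for real rational functions without poles in $\overline{\mathbb D}$. Let $\mathcal A_0$ be their closure in $\mathcal A$. It is a subalgebra of the disc algebra on which the two norms coincide. We prove in four steps that $Y\in\mathcal A_0$.

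*Step 1. Let $V$ be a real element of the disc algebra, and $p$ a polynomial with coefficients in $\mathcal A_0$. If $p(V)=0$ and $p'(V)$ has no zero in $\overline{\mathbb D}$, then $V\in\mathcal A_0$.*

Choose a real polynomial $c(u)$ with $\|1-cp'(V)\|_\infty<1/8$. For small $\varepsilon>0$, choose a real polynomial $J(u)$ with $\|V-J\|_\infty\le\varepsilon^2$, and put $V_1=(V-J)/\varepsilon$. Expanding $c\,p(J+\varepsilon V_1)=0$ gives $V_1=\sum e_iV_1^i$, where

$$e_0=-\frac{c\,p(J)}\varepsilon,\qquad e_1=1-c\,p'(J),\qquad e_i=-\varepsilon^{i-1}\frac{c\,p^{(i)}(J)}{i!}\quad(i\ge2).$$

These coefficients lie in $\mathcal A_0$, and their norms add up to at most $1/8+O(\varepsilon)$. By Lemma 2, $V_1\in\mathcal S$. Hence $V\in\mathcal A$ and $\|V-J\|\le\varepsilon$, which proves the claim.

*Step 2. For $k\ge2$, the function $\tau(s)=(s/(1+s))^{1/k}$ belongs to $\mathcal A_0$.*

We have

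$$\frac{1+\tau}{1-\tau}=(1+s)(1+\tau)(1+\tau+\dots+\tau^{k-1}).$$

This is a sum of geometric means $s^{i/k}(1+s)^{1-i/k}$, so $\tau\in\mathcal S$. Also $\tau+\dots+\tau^{k-1}\in\mathcal P$, so $H=1/(1+\tau+\dots+\tau^{k-1})$ has the form $(1+F)/2$ with $F\in\mathcal S$. Thus $\|H\|\le1$.

For $\delta>0$, Step 1 shows that $\tau_\delta=((s+\delta)/(1+s))^{1/k}$ lies in $\mathcal A_0$. From $\tau=\tau_\delta\,\tau(s/\delta)$ and $1-\tau(s/\delta)^k=\tau(\delta/s)^k$ we get

$$\tau_\delta-\tau=\delta^{1/k}\,\tau(1/s)\,\tau(\delta/s)^{k-1}H(s/\delta).$$

By (10), $\|\tau_\delta-\tau\|\le\delta^{1/k}$. Letting $\delta\to0$ proves the claim.

Now take any nonempty finite subset $\Sigma$ of the unit circle, closed under conjugation. Put

$$Q=\sum_{\omega\in\Sigma}\frac{\omega+u}{\omega-u},\qquad\zeta=(1+Q)^{-1/k}=\tau(1/Q).$$

Since $Q\in\mathcal P$ is rational, (10) gives $\zeta\in\mathcal A_0$. Near $\omega\in\Sigma$, the function $\zeta$ is a branch of $(u-\omega)^{1/k}$ times a nonvanishing holomorphic function. Let $\mathcal O$ be the ring generated by $\zeta$ and the complex rational functions without poles in $\overline{\mathbb D}$. Its real elements lie in $\mathcal A_0$.

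*Step 3. If a real element $e$ of the disc algebra is a quotient of elements of $\mathcal O$, then $e\in\mathcal A_0$.*

For $u_0\in\overline{\mathbb D}$, the curve $\zeta^k=1/(1+Q(u))$ is smooth at $(u_0,\zeta(u_0))$. Its local ring there is a discrete valuation ring, which contains $e$ because $e$ is bounded. Hence the ideal $\{N\in\mathcal O:Ne\in\mathcal O\}$ has no common zero in $\overline{\mathbb D}$.

By compactness, finitely many of its elements $N_i$ have no common zero. They generate the unit ideal of the disc algebra ([15], Theorem 18.18). So there are polynomials $q_i$ such that $N=\sum q_iN_i$ satisfies $\|N-1\|_\infty<1$. Averaging $N(u)$ with $\overline{N(\bar u)}$ makes it real. Now apply Step 1 to $p(T)=NT-Ne$.

*Step 4. The general case.*

We use the standard reduction of a multiple root to a simple one. By Puiseux's theorem, $Y$ is continuous on $\overline{\mathbb D}$. Let $p(u,T)$ be an irreducible real polynomial with $p(u,Y)=0$. The function $D=\partial_Tp(u,Y)$ has finitely many zeros in $\overline{\mathbb D}$, each of finite order.

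Choose $\Sigma$ containing the zeros of $D$ on the circle, and $k$ such that $Y$ is a power series in $\zeta$ at each of them. Choose a real polynomial $q(u)$, vanishing only at the zeros of $D$, with $|q|\le|D|^2$ on $\overline{\mathbb D}$.

Truncate the expansions of $Y$ at these zeros, and combine the truncations by Hermite interpolation in $u$. After averaging as above, we get a real $J_0\in\mathcal O$ such that $(Y-J_0)/q$ lies in the disc algebra. Approximating this quotient by real polynomials gives, for each small $\varepsilon$, a real $J\in\mathcal O$ with

$$|Y-J|\le\varepsilon|D|^2.$$

Then $D_1=\partial_Tp(u,J)=D(1+O(\varepsilon))$. So $V=(Y-J)/D_1$ lies in the disc algebra, and $\|V\|_\infty=O(\varepsilon)$. Dividing $p(u,J+D_1V)=0$ by $D_1^2$ gives

$$e+V+\sum_{i\ge2}c_iV^i=0,\qquad e=\frac{p(u,J)}{D_1^2},\qquad c_i=\frac{\partial_T^ip(u,J)\,D_1^{i-2}}{i!}.$$

The $c_i$'s lie in $\mathcal A_0$ and are bounded independently of $\varepsilon$. The equation shows that $e$ lies in the disc algebra, so $e\in\mathcal A_0$ by Step 3. The derivative of the left hand side with respect to $V$ is $1+O(\varepsilon)$. By Step 1, $V\in\mathcal A_0$, and hence $Y=J+D_1V\in\mathcal A_0$. □

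When $E$ has several components, the Markov functions of the individual components need not be algebraic. We therefore need a version of Theorem 2 on the complement of $E$.

Let $E=\bigcup_{j=1}^r[a_j,b_j]\subset[-1,1]$ be a disjoint union with $a_j<b_j$, and let $\Omega$ be its complement in the sphere. Put

$$\sigma_j=\Big(\frac{x-b_j}{x-a_j}\Big)^{1/2},\qquad u_j=\frac{1-\sigma_j}{1+\sigma_j},\qquad\sigma=\prod_j\sigma_j,\qquad\chi=\frac1\sigma-\sigma. \tag{11}$$

Each $u_j$ maps the complement of $[a_j,b_j]$ conformally onto $\mathbb D$. The rational function $R=\sigma^2$ has the form

$$R=1-\sum_j\frac{\beta_j}{x-a_j},\qquad\beta_j>0,$$

and $\Omega=R^{-1}(\mathbb C\setminus(-\infty,0])$. In particular $\operatorname{Re}\sigma>0$ on $\Omega$.

**Proposition 5.** *With this notation, $\chi\in\mathcal M$ and $\sigma\in\mathcal P_\chi$. There is a constant $C$, depending only on $E$, such that every real algebraic $F$, holomorphic and bounded in $\Omega$, belongs to $\mathcal A_\chi$ and satisfies $\|F\|_\chi\le C\sup_\Omega|F|$.*

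*Proof.* The polynomial $N=\prod(x-a_j)-\prod(x-b_j)$ has degree $r-1$, a positive leading coefficient, and one zero in each gap between consecutive intervals. By interlacing, $N/\prod(x-c_j)$ is a rational Markov function for every choice of $c_j\in\{a_j,b_j\}$. The functions $\chi\sigma$ and $\chi/\sigma$ are of this form. Each of $\chi$, $\chi\sigma_j$ and $\chi/\sigma_j$ is a geometric mean of two functions of this form. Hence $\chi\in\mathcal M$ and $\sigma,\sigma_j\in\mathcal P_\chi$.

Put $h=F-F(\infty)$, and for $w\notin(-\infty,0]$ define

$$H_j(w)=\sum_{R(y)=w}\frac{h(y)}{(y-a_j)R'(y)}.$$

This is the trace under $R$ of the differential $h(y)\,dy/(y-a_j)$, which is holomorphic on $\Omega$, including at infinity. So $H_j$ is holomorphic. It is also real and algebraic. The identity

$$\frac{R(x)-R(y)}{x-y}=\sum_j\frac{\beta_j}{(x-a_j)(y-a_j)}$$

gives $h(x)=\sum_j\beta_jH_j(R(x))/(x-a_j)$. Equivalently,

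$$F=F(\infty)+\sum_j\beta_je_jF_j(\sigma),\qquad e_j=\frac1{(x-a_j)(1+\sigma)^2},\qquad F_j(s)=(1+s)^2H_j(s^2). \tag{12}$$

Since $R$ has simple poles and $R'$ has no real zeros, $|(y-a_j)R'(y)|\ge c(1+|R(y)|)$ near $E$, for some $c>0$. By the maximum principle, $\|F_j\|_\infty\le C\sup_\Omega|F|$. By Theorem 2 and (10), the same bound holds for $\|F_j(\sigma)\|_\chi$.

It remains to show that the fixed functions $e_j$ lie in $\mathcal A_\chi$. Choose a real polynomial $q$ with

$$q(-1)=-1/\beta_j,\qquad q'(-1)=0,\qquad q(u_j(a_i))=0\quad(i\ne j).$$

Since $|1+u_j|^2\asymp|x-a_j|$ near $a_j$, the function $D=(x-a_j)^{-1}-q(u_j)R$ is a bounded algebraic function of $u_j\in\mathbb D$. By Theorem 2 and (10), both $D$ and $q(u_j)$ lie in $\mathcal A_\chi$. So do $1/(1+\sigma)$ and $\sigma/(1+\sigma)$. Therefore $e_j=(D+q(u_j)\sigma^2)/(1+\sigma)^2\in\mathcal A_\chi$. □

## 5. Realization of algebraic operator monotone functions

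In this section $m$ is an algebraic Markov function, with $\varphi$, $P$, $\rho$ and $E$ as in section 2. We say that $m$ *reduces* to an algebraic Markov function $m_1$ if they have the same set $E$ and $m_1\in\mathcal M$ implies $m\in\mathcal M$. Passing to the dual is a reduction, and so is removing atoms when $E\neq\emptyset$.

We call $m$ *normalized* if $\varphi\asymp z^{\gamma_0}$ at $0$ and $\varphi\asymp z^{\gamma_\infty}$ at $\infty$, with $\gamma_0,\gamma_\infty\in(0,1)$. The first lemma amounts to a few steps of Stieltjes' continued fraction.

**Lemma 3.** *If $\pm1\in E$, then $m$ reduces to a normalized function with the same regular points.*

*Proof.* Since $1\in E$, the expansion of $\varphi$ at $0$ has a smallest noninteger exponent $\gamma>0$. Remove the atoms at $\pm1$, which subtracts an affine function from $\varphi$ and makes $\varphi(0)=0$. Then pass to the dual.

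If $\gamma>1$, the leading term before dualizing is a positive multiple of $z$, by concavity, so $\gamma$ becomes $\gamma-1$. If $\gamma<1$, it becomes $1-\gamma$. The same applies at $\infty$, through $z\varphi(1/z)$. Finitely many repetitions give a normalized function, and none of them changes the regular points. □

**Lemma 4.** *If $E$ is an interval and all its interior points are regular, then $m\in\mathcal M$.*

*Proof.* By removing atoms, rescaling and applying Lemma 3, we may assume that $E=[-1,1]$ and that $m$ is normalized. Then there are no atoms, and $v(t)=\operatorname{Im}\varphi(-t+i0)$ is continuous and positive for $t>0$.

Suppose that $\alpha=\gamma_\infty>1/2$. Let $k$ be an even common denominator of the exponents of $\varphi$ at $\infty$. Write $\kappa=1/k$ and $\alpha=1-j\kappa$, so that $1\le j<k/2$. If $\varphi\sim cz^\alpha$ at $\infty$, put

$$\varphi_K=\frac{cz}{(K+z^\kappa)^j},$$

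which lies in $\mathcal R$ by (8) and has no atoms. The argument of $K+t^\kappa e^{i\pi\kappa}$ is less than $\pi\kappa$, and its modulus is at least $t^\kappa+K\cos\pi\kappa$. Since $j\pi\kappa<\pi/2$,

$$\operatorname{Im}\varphi_K(-t+i0)\le c\sin(\pi\alpha)\,t^\alpha\big(1+Kt^{-\kappa}\cos\pi\kappa\big)^{-j}.$$

On the other hand, $c\sin(\pi\alpha)t^\alpha/v(t)$ is at most $1+Ct^{-\kappa}$ for $t\ge1$. It is at most $Ct^{-j\kappa}$ for $t\le1$, because $\gamma_0<1$. So, for large $K$, the function $\varphi-\varphi_K$ has positive density throughout $(-1,1)$, with exponents $\gamma_0$ at $0$ and $\alpha-\kappa$ at $\infty$.

Repeating this reduction, we reach $\gamma_\infty=1/2$. If initially $\gamma_\infty<1/2$, we pass to the dual first. We then treat $\gamma_0$ in the same way, through $z\varphi(1/z)$; this keeps the other exponent equal to $1/2$.

Now $P=\varphi/s$ is continuous on $\overline{\mathbb D}$, with positive real part there. Hence $\|P/K-1\|_\infty<1$ for large $K$. Theorem 2 and (9) give $P\in\mathcal P$. □

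**Lemma 5.** *Suppose that $\mu$ has no atoms, that all interior points of $E$ are regular, and that $\rho$ has order $1/2$ at each endpoint of $E$. Then $m\in\mathcal M$.*

*Proof.* We use the notation (11). The function $U=(1-\sigma)/(1+\sigma)$ is a Markov function with density $2|\sigma|/(\pi(1+|\sigma|^2))$ on $E$. Fix $\lambda>0$ so small that $m-\lambda U$ still satisfies the hypotheses.

Write $m-\lambda U=\sum m_j$, where $m_j$ comes from the part of the measure on $[a_j,b_j]$. Let $l_j$ be the affine function which agrees with $m_j$ at $a_j$ and $b_j$, and let $\omega_j=(x-a_j)\sigma_j$. Near $[a_j,b_j]$, the function $m_j$ differs from $m-\lambda U$ by a holomorphic function. By Proposition 3(ii),

$$m_j=l_j-\omega_jG_j(u_j),$$

where $G_j$ is a real element of the disc algebra. The density of $m_j$ is $|\omega_j|\operatorname{Re}G_j/\pi$, so $\operatorname{Re}G_j>0$ on the whole unit circle.

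Choose real polynomials $\tilde G_j$ such that the differences $\delta_j=\tilde G_j-G_j$ satisfy $\|\delta_j\|_\infty\le\varepsilon$ and $\delta_j(0)=\delta_j'(0)=0$, and such that

$$h=\sum_j\omega_j\delta_j(u_j)$$

vanishes at the endpoints of $E$ and at the finite zeros of $U$. This is possible because these are finitely many continuous linear conditions, and a dense subspace meets a closed affine subspace of finite codimension in a dense subset of the latter.

The function $\tilde m_j=l_j-\omega_j\tilde G_j(u_j)$ is algebraic, bounded, and zero at infinity. For small $\varepsilon$ its density is positive on $(a_j,b_j)$, so $\tilde m_j\in\mathcal M$ by Lemma 4. We have

$$m=\sum_j\tilde m_j+\lambda U+h. \tag{13}$$

In particular, $h$ is algebraic.

Put $W=U\sigma/(1+\sigma)^2$. Its zeros in $\Omega$ are those of $U$, which are simple and include $\infty$. Near an endpoint $e$ we have $|W|\asymp|x-e|^{1/2}$. Away from these points $|W|$ is bounded below. The vanishing conditions on $h$ and Schwarz's lemma therefore give $|h|\le C\varepsilon|W|$ on $\Omega$. Also $|W|\le|U|$.

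Since $\chi/U=\sigma+\sigma^{-1}+2$, we have

$$\frac{\chi}{U+h/\lambda}=\sigma+\frac1\sigma+2(1+F),\qquad F=-\frac{h/W}{2(\lambda+h/U)}.$$

The function $F$ is real, algebraic, holomorphic and $O(\varepsilon)$ on $\Omega$. By Proposition 5 and (9), $1+F\in\mathcal P_\chi$ for small $\varepsilon$. Thus $U+h/\lambda$ is the parallel sum of $\chi/\sigma$, $\chi\sigma$ and $\chi/(2+2F)$, which all lie in $\mathcal M$. The result follows from (13). □

To reach the hypotheses of Lemma 5, we subtract realizable functions near the singular points.

**Lemma 6.** *Take $t_0\in E$, and let $c_0$ be the constant term of $\rho$ at $t_0$. In each case below there is $m'\in\mathcal M$, without atoms and supported in an arbitrarily short subinterval of $E$ containing $t_0$, such that $m$ reduces to $m-m'$ and all other points of that interval are regular for $m-m'$.*

*i) Suppose that on one side of $t_0$ the density has noninteger order $\gamma$. Let $\gamma'\in(\gamma,1)$ be rational and nonzero, and assume $c_0\ge0$ if $\gamma'>0$. Then $m'$ is supported on that side. If $\gamma'>0$ and $c_0>0$, the new density tends to $c_0$ on that side. Otherwise it has order $\gamma'$ there. If $\gamma'$ and the exponents of $m$ at $t_0$ lie in $k^{-1}\mathbb Z$, so do those of $m'$.*

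*ii) Suppose that $\rho$ has negative order on both sides of $t_0$. Then the new density has the same orders and a positive constant term.*

*Proof.* To simplify notation, translate $t_0$ to $0$.

i) By symmetry, consider the right side. Take $\delta$ such that all points of $(0,\delta]$ are regular. For nonzero rational $\lambda\in(-1,1)$, put $w_\lambda(t)=t^\lambda(\delta-t)^{2-\lambda}$ on $(0,\delta)$. For a polynomial $q$, the Cauchy transform of $qw_\lambda$ differs by a polynomial from

$$\frac{\pi}{\sin\pi\lambda}\,q(x)(x-\delta)^2\Big(\frac{x}{x-\delta}\Big)^\lambda,$$

so it is algebraic.

Choose a finite linear combination $J$ of the $w_\lambda$'s, with $\lambda<\gamma'$, which reproduces all terms of $\rho$ with noninteger exponent less than $\gamma'$. On $(0,\delta)$ we have

$$-J/w_{\gamma'}<(\rho-J)/w_{\gamma'}.$$

At $0$, the left side tends to $-\infty$. The right side tends to $+\infty$ if $\gamma'>0$ and $c_0>0$, and to a finite limit otherwise. At $\delta$, the two sides tend to $0$ and $+\infty$ respectively. By Weierstrass' theorem, some polynomial $q$ lies strictly between them on $[0,\delta]$, limits included.

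The density $\rho'=J+qw_{\gamma'}$ satisfies $0<\rho'<\rho$ on $(0,\delta)$ and vanishes at $\delta$, and $\rho-\rho'$ behaves as stated at $0$. The Markov function of $\rho'$ lies in $\mathcal M$ by Lemma 4.

ii) Take $k\ge2$ such that $-1/k$ exceeds both orders, and $\delta$ such that all nonzero points of $[-\delta,\delta]$ are regular. Define $v(x)$ by $x=\delta(v+v^{-1})/2$ and $|v|<1$. Then $v$ is the Markov function of a semicircular density, so $v\in\mathcal M$ by Lemma 4.

The function $w=1/(xv)=2/(\delta(1+v^2))$ has positive real part. By (8) and Proposition 4(ii),

$$m_K=\frac{vw}{(K+w^{1/k})^{k-1}}\in\mathcal M.$$

Its measure is supported in $[-\delta,\delta]$ and has a density which is continuous except at $0$. Moreover $|m_K|\le|v||w|^{1/k}\le|x|^{-1/k}$, for every $K$. Near $0$,

$$m_K=vw^{1/k}-(k-1)Kv+O(|x|^{1/k}).$$

The first summand has no constant term, and $v(0+i0)=-i$. So the density of $m_K$ has constant term $-(k-1)K/\pi$. Fix $\eta>0$ with $\eta|t|^{-1/k}<\rho(t)$ for $0<|t|\le\delta$, and take $m'=\eta m_K$ with $K$ large. □

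We can now prove the main result.

**Theorem 3.** *A function $\varphi:(0,\infty)\to(0,\infty)$ is realizable if and only if it is operator monotone and algebraic.*

*Proof.* Necessity is Theorem 1(iv). For sufficiency, let $m$ be the Markov function of $\varphi$. If $E=\emptyset$, then $m$ is rational and we are done. Otherwise, remove the atoms, rescale so that $\pm1\in E$, and apply Lemma 3. We may thus assume that $m$ is normalized.

For $t\in E\cap(-1,1)$, let $\nu(t)$ be the largest order of $\rho/(1+|m|^2)$ on the sides of $t$ which lie in $E$. Then $\nu(t)\ge0$, with equality exactly at the regular points. Call $t$ *good* if it is regular, or if it is an endpoint of $E$ with $\nu(t)\le1/2$. Only finitely many points fail to be good.

Fix one such point $t$. We shall make it good by finitely many reductions which preserve normalization and do not change $\nu$ elsewhere. Let $k\ge2$ be a common denominator of the exponents of $m$ at $t$.

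*First reduction: making $m$ unbounded at $t$.* The point $t$ corresponds to $s=i\eta$ with $\eta>0$. As $t$ is not regular, $P(i\eta)$ is infinite or purely imaginary. If it is infinite we do nothing, and if it is zero we pass to the dual.

Otherwise $P(i\eta)=i\xi$ with $\xi\ne0$, and we use Richards' transformation as in [4]. By normalization, both $P(c)/c$ and $cP(c)$ take all positive values for $c>0$. Choose $c$ such that $P(c)/c=\xi/\eta$ if $\xi>0$, and $cP(c)=-\xi\eta$ if $\xi<0$. Define $F$ and $F_1$ by

$$F=\frac{P(c)-P}{P(c)+P}=\frac{c-s}{c+s}\,F_1. \tag{14}$$

The choice of $c$ gives $F_1(i\eta)=\pm1$. On the imaginary axis $|F_1|=|F|$. Since $E\ne\emptyset$, Schwarz's lemma shows that $|F_1|<1$ for $\operatorname{Re}s>0$.

Let $P_1$ be whichever of $(1+F_1)/(1-F_1)$ and its reciprocal is infinite at $i\eta$. It is real and algebraic, with positive real part. If $P_1\in\mathcal P$, then $P\in\mathcal P$, by (14) and Lemma 1(i). On the imaginary axis,

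$$\frac{\operatorname{Re}P}{1+|P|^2}\asymp1-|F|^2=1-|F_1|^2\asymp\frac{\operatorname{Re}P_1}{1+|P_1|^2}. \tag{15}$$

Hence $E$ and $\nu$ are unchanged. The same is true of passing to the dual, which leaves the first quantity in (15) unchanged.

Normalization is also preserved. Indeed, $P$ behaves at $s=0$ like a positive multiple of $s^\beta$ with $|\beta|\le1$. The first quantity in (15) has order $|\beta|$ if $|\beta|<1$, and is $o(|s|)$ if $|\beta|=1$. So normalization at $0$ means that this order is less than $1$. The same holds at $\infty$, in the variable $1/s$. Finally, the exponents at $t$ remain in $k^{-1}\mathbb Z$.

*Second reduction: subtracting the singular part.* Now $|m|\asymp|x-t|^{-\alpha}$ with $0<\alpha\le1$, and $\nu(t)$ equals $2\alpha$ plus the largest order of $\rho$ at $t$. There are four cases.

1. If $\alpha=1$, remove the atom at $t$. This lowers $\nu(t)$ by at least $2/k$.

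2. If $\alpha<1$ and $t$ is an endpoint of $E$, then $\rho$ has order $-\alpha$ and $\alpha=\nu(t)>1/2$. Lemma 6(i) with $\gamma'=-1/2$ makes $\nu(t)=1/2$.

3. If $\alpha<1$ and $\rho$ has negative order on both sides, apply Lemma 6(ii), and then Lemma 6(i) with $\gamma'=1/2$ on each side. The density now has a finite positive limit at $t$, so $t$ is regular.

4. In the remaining case, $\rho$ has order $-\alpha$ on one side and order $\gamma\ge0$ on the other. Its constant term $c_0$ is therefore nonnegative. Apply Lemma 6(i) on the first side with $\gamma'=1/k$. This makes $m$ bounded near $t$. If $c_0>0$, then $t$ becomes regular. If $c_0=0$, then $\gamma\ge1/k$, and $\nu(t)$ drops from $\gamma+2\alpha$ to $\gamma$.

In all cases we take the subtracted measure to be supported away from $\pm1$ and from the other nonregular points of $E$. So normalization and the other values of $\nu$ are preserved.

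In cases 2 and 3, the point $t$ becomes good. In cases 1 and 4, $\nu(t)$ drops by at least $2/k$ and the exponents remain in $k^{-1}\mathbb Z$. Alternating the two reductions therefore makes $t$ good after finitely many steps. We treat the other points in the same way.

At the end, all interior points of $E$ are regular. A good endpoint carries no atom, since an atom would give $\nu>1$, and $\rho$ has order at most $1/2$ there. By normalization, the same is true at $\pm1$. Remove the atoms outside $E$, and apply Lemma 6(i) with $\gamma'=1/2$ at each endpoint where the order is smaller than $1/2$. Lemma 5 now applies and gives $m\in\mathcal M$. □

By [10], operator means have the form $A^{1/2}\varphi(A^{-1/2}BA^{-1/2})A^{1/2}$, with $\varphi$ positive and operator monotone and $\varphi(1)=1$. We call the mean algebraic if $\varphi$ is. Theorems 1 and 3 give the following.

**Corollary 1.** *An operator mean is algebraic if and only if it is the first component of the solution of an admissible system. In that case, for matrices of every size, it is the first component of the ideal minimizer of (P), where Slater's condition and (1) hold, and the fixed point iteration for (2) computes it from any positive definite starting point.*

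The special problems (3)–(4) also account for the positive ideal values of all linear problems of the following kind.

**Corollary 2.** *Take $M_0,M_1,N_1,\dots,N_q\in S^p$. Suppose that for every $n$ and every $B\in S^n_{++}$ the problem*

$$\min\,-Y_1\qquad\text{s.t.}\quad M_0\otimes I+M_1\otimes B+\sum_jN_j\otimes Y_j\preceq0,\quad Y_j\in S^n,$$

*has an ideal minimizer, whose first component $v(B)$ is positive definite. Then there is an admissible system whose solution for $A=I$ satisfies $\bar X_1=v(B)$, for all $n$ and $B$.*

*Proof.* Let $\varphi$ be the function $v$ for $n=1$. Its graph is semialgebraic, so it is algebraic.

By orthogonal invariance, consider a diagonal $B$. A direct sum of scalar solutions is feasible, so $v(B)\succeq\varphi(B)$. The diagonal entries of a feasible point are feasible for the scalar problems, so $\operatorname{tr}v(B)\le\operatorname{tr}\varphi(B)$. Hence $v(B)=\varphi(B)$.

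The constraint is jointly convex in $(B,Y)$, so $\varphi$ is operator concave. Being positive on $(0,\infty)$, it is operator monotone ([3], Theorem V.2.5). Theorem 3 applies. □

## 6. Examples

System (7), with $X_0=A$ and $X_k=B$, realizes the weighted geometric means with weights $j/k$. The single equation $X=(B/2):(2A+X)$ realizes $\sqrt{1+z}-1$.

Theorem 3 also applies when no recursion is apparent. One example is

$$\varphi(z)=\frac{p(1-p)(z-1)^2}{(z^p-1)(z^{1-p}-1)},$$

with $p\in(0,1)$ rational, which is operator monotone by [13]. Another is the positive root $y=\varphi(z)$ of

$$y(y+c_1)\cdots(y+c_r)=z,\qquad c_j\ge0,$$

which is operator monotone by [17]. By contrast, the logarithmic mean, given by $(z-1)/\log z$, is not algebraic and so has no realization.

There is also an interpretation in terms of Pareto optimization. Given an admissible system and $\theta\in\mathbb R^d$, define $J_i(\theta)\in\mathbb R^2$ by the linear equations

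$$J_i=\theta_i^2\,\ell_i(e_1,e_2,J)+(1-\theta_i)^2\,\ell_i'(e_1,e_2,J),$$

where $e_1,e_2$ is the standard basis. We restrict $\theta$ to the set where the linear part has spectral radius less than $1$. Then $J_1(\theta)$ is a pair of accumulated quadratic costs, incurred by splitting a flow in the proportions $\theta_i$ and $1-\theta_i$ at each junction of type $i$. By Proposition 1 and the proof of Theorem 1,

$$\varphi_1(z)=\min_\theta\,\langle(1,z),J_1(\theta)\rangle.$$

Theorem 3 says that the optimal values of the scalarizations of these bicriteria problems are exactly the positive algebraic operator monotone functions.

## 7. Final Remarks

The proof of Theorem 3 relies on polynomial approximation, and gives no bound on the number $d$ of equations in terms of the degree of $\varphi$. We do not know whether such a bound exists.

Our results concern scalar functions $\varphi$ and two data matrices. Theorem 1(i)–(iii) holds, with the same proof, for any number of data matrices. With three or more of them, however, the solution is no longer described by a function of one variable, and we do not know which functions arise. The corresponding realization problem for matrix-valued $\varphi$ is also left open.

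## References

[1] Anderson, W.N., Duffin, R.J. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications* **26** (1969) 576–594.

[2] Anderson, W.N., Morley, T.D., Trapp, G.E. Ladder networks, fixpoints, and the geometric mean. *Circuits, Systems and Signal Processing* **2** (1983) 259–268.

[3] Bhatia, R. *Matrix Analysis*. Springer, New York (1997).

[4] Bott, R., Duffin, R.J. Impedance synthesis without use of transformers. *Journal of Applied Physics* **20** (1949) 816.

[5] Fawzi, H., Saunderson, J. Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. *Linear Algebra and its Applications* **513** (2017) 240–263.

[6] Fawzi, H., Saunderson, J., Parrilo, P.A. Semidefinite approximations of the matrix logarithm. *Foundations of Computational Mathematics* **19** (2019) 259–296.

[7] Graña Drummond, L.M., Iusem, A.N. First order conditions for ideal minimization of matrix-valued problems. *Journal of Convex Analysis* **10** (2003) 129–147.

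[8] Graña Drummond, L.M., Iusem, A.N., Svaiter, B.F. On first order optimality conditions for vector optimization. *Acta Mathematicae Applicatae Sinica, English Series* **19** (2003) 371–386.

[9] Helton, J.W., Nie, J., Semko, J.S. Free semidefinite representation of matrix power functions. *Linear Algebra and its Applications* **465** (2015) 347–362.

[10] Kubo, F., Ando, T. Means of positive linear operators. *Mathematische Annalen* **246** (1980) 205–224.

[11] Nagnibeda, T., Woess, W. Random walks on trees with finitely many cone types. *Journal of Theoretical Probability* **15** (2002) 383–422.

[12] Pates, R., Rantzer, A. Optimal control on positive cones. arXiv:2407.18774 (2024).

[13] Petz, D., Hasegawa, H. On the Riemannian metric of α-entropies of density matrices. *Letters in Mathematical Physics* **38** (1996) 221–225.

[14] Richards, P.I. A special class of functions with positive real part in a half-plane. *Duke Mathematical Journal* **14** (1947) 777–786.

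[15] Rudin, W. *Real and Complex Analysis*, third edition. McGraw-Hill, New York (1987).

[16] Sagnol, G. On the semidefinite representation of real functions applied to symmetric matrices. *Linear Algebra and its Applications* **439** (2013) 2829–2843.

[17] Uchiyama, M. Operator monotone functions which are defined implicitly and operator inequalities. *Journal of Functional Analysis* **175** (2000) 330–347.

[18] Willems, J.C. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control* **16** (1971) 621–634.
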